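# Identifying Selection Structure in Confounded Sequential Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two positions of a sequence may be dependent because one causes the other, because they share a hidden cause, or because both affected whether the sequence was recorded. Zheng et al. (2024) proposed structural conditions for separating these explanations by conditional independence tests. We show that their conditions do not suffice, and we develop an identifiability theory from the full observed distribution. It applies to variables with finitely many values and to almost all probability tables. First, we prove that selection pairs are identifiable when confounders overlap in arbitrary patterns, under a local condition at each selection pair. Second, when every confounded variable has a parent of its own and a dimension condition holds, we determine exactly which features of the graph are identifiable, for selection on any number of variables. This yields identifiability of all three types of dependence in a class much larger than that of Zheng et al., once two unidentifiable patterns are removed from theirs. The results on confounders require large alphabets, with explicit bounds.

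## 1 Introduction

Recorded sequences have usually passed through a filter. A melody is kept if its ending fits its opening, and a patient history enters a study if certain visits meet the inclusion rules. The filter creates dependence between distant positions. Direct influence and hidden common causes do the same, but the three explanations predict different responses to an intervention. We therefore want to know when the recorded sequences alone can tell them apart.

Earlier work approaches this question from several sides. FCI recovers what conditional independence (CI) reveals under confounding and selection (Spirtes et al., 1995; Zhang, 2008). Confounded models obey further equality constraints (Tian & Pearl, 2002; Evans, 2018). So do selected models: Evans & Didelez (2015) use such constraints to undo selection for generic discrete distributions, and Armen & Evans (2018) begin to characterize them. For both phenomena together, Carey et al. (2025) characterize equivalence under interventions and give sufficient conditions for observational equivalence. Other recent results rely on linear Gaussian models (Dai et al., 2025) or on experiments (Hou et al., 2026).

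Closest to this paper, Zheng et al. (2024) state that all three types of dependence are identifiable in sequential data under faithfulness and two structural conditions. Those conditions allow a confounded variable only one confounded partner and no long-range direct relation. Moreover, both of their theorems fail as stated (Section 4).

In this paper, we replace CI relations by the tangent space of the model. We first identify selection pairs under arbitrary patterns of confounding (Theorem 1). We then give a complete invariant for a broad class of confounded graphs (Theorem 2). From it we derive a corrected and much more general form of the conclusion of Zheng et al. (Theorem 3). We assume no functional form and use no interventions. Unlike Zheng et al., we require a finite alphabet and generic parameters, and Example 3 shows that faithfulness could not take the place of genericity.

## 2 Preliminaries

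The observed variables $X_1,\dots,X_N$ take values in $\{0,\dots,d-1\}$, where $d\ge2$. We refer to them by their indices. The causal graph $\mathcal G$ is a directed acyclic graph in which $i\to j$ requires $i<j$. It has two kinds of hidden vertices:

- A *confounder* has no parents, and all its children are observed.
- A *selection variable* has no children and at least two parents, all observed. These parents form a *selection set*.

Hidden vertices of one kind with the same neighbors are merged. We write $\mathrm{pa}(j)$ for the observed parents of $j$, and $\mathrm{pa}(B)=\bigcup_{j\in B}\mathrm{pa}(j)$. From now on, "parent" means observed parent.

**Definition 1** (Dependent Pairs). Let $i<j$. Following Zheng et al. (2024), we call $(i,j)$ a *selection pair* if it lies in a selection set, a *direct relation* if $i\to j$, and a *confounded pair* if $i$ and $j$ share a confounder. A pair of any of these types is *dependent*.

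**Definition 2** (District, Scope, Blanket). A *district* $D$ is a connected component of the graph of confounded pairs, possibly a single variable. Its *scope* is $W_D=D\cup\mathrm{pa}(D)$. Let $D_j$ be the district of $j$ after the variables later than $j$ are deleted. The *blanket* of $j$ is $\mathrm{mb}(j)=(D_j\cup\mathrm{pa}(D_j))\setminus\{j\}$.

The parameter $\theta$ lists all conditional probability tables, whose entries are positive. Let $p_a$ be the table of $X_a$, and let $\psi_B=\mathbb E\prod_{a\in B}p_a$, averaged over the confounders. The unselected law $q$ and the observed law $P$ are

$$q=\prod_D\psi_D,\qquad P\propto q\prod_E s_E(x_E),$$

where $s_E$ is the acceptance probability for the selection set $E$. The same factorization holds for the marginal of $q$ on $1,\dots,j$. Hence $q(x_j\mid x_{<j})$ involves only $j$ and its blanket (Tian & Pearl, 2002).

Confounders have finitely many states. We take enough states that adding more would not enlarge the Zariski closure of the set of possible $\psi_D$. This is possible because an increasing chain of irreducible varieties in a fixed space stops.

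**Definition 3** (Identifiability). A feature is *identifiable* in a class of graphs if, after a Lebesgue null set of parameters is removed from each graph, any two models in the class with the same $P$ agree on that feature.

For comparison, the two conditions of Zheng et al. are as follows.

- **(Z1)** For a selection pair $(i,j)$: $i\ne j-1$; $(j-1,j)$ is dependent and $(i,j+1)$ is not; $j$ has at most one parent besides $j-1$; and $i\not\to i+1$ if $j=i+2$. For a direct relation or confounded pair $(i,j)$: $(j-1,j)$ is dependent; $(i,j-1)$ is not dependent if $j$ is in a selection set; and $(i,j+1)$ is not dependent if $j=i+2$.
- **(Z2)** For a confounded pair $(a,b)$: neither $(a-1,b-1)$ nor $(a+1,b-1)$ is dependent; neither $(a-1,b)$ nor $(a,b)$ is a selection pair; $a-1\not\to a+1$ and $a+1\not\to b+1$; and $a,b$ lie in no other confounded pair and in no direct relation between non-consecutive variables.

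## 3 Identifiability of Selection Structure

As a running example, take the chain $1\to2\to\dots\to10$. Add the edge $1\to6$, the confounded pairs $(3,6)$ and $(6,9)$, and the selection pairs $(3,6)$ and $(2,10)$. This graph violates (Z2) in three ways. Can it still be recovered?

We first recover the selection pairs (Section 3.1). We then describe everything the distribution determines (Section 3.2), show when this is the whole structure (Section 3.3), and give a consistent procedure (Section 3.4).

### 3.1 Identifiability With Arbitrary Latent Confounders

**Condition 1.** Every nonempty blanket $\mathrm{mb}(j)$ contains $j-1$. For every selection pair $(i,j)$:

1. $i\neq j-1$;
2. $\mathrm{mb}(j+1)\ne\{i,j\}$;
3. if $i\in\mathrm{mb}(j)$, then $\mathrm{mb}(j)\not\subseteq\mathrm{mb}(j-1)\cup\{j-2,j-1\}$.

**Theorem 1.** *Let $d\ge2N^2$. Consider the graphs that satisfy Condition 1 and whose selection sets have two elements. In this class, all selection pairs and all blankets with at least two elements are identifiable.*

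**Proof (Intuition and Sketch).** Appendix A.2 gives the full argument. A blanket with two or more elements supports about $d^3$ independent perturbations of the law. Pairwise selection has only $O(N^2d^2)$ parameters, so it cannot imitate them. Once the blankets are fixed, each selection pair supplies about $d^2$ directions that the rest of the model cannot supply.

**Discussion on Assumptions.** Districts may have any size and shape and may contain direct relations. One pair may be of all three types at once. Some condition relating selection to confounding is unavoidable, because a confounder of all variables can produce every positive law. Without confounders, Condition 1 follows from (Z1) unless some pair $(i,i+2)$ is both a selection pair and a direct relation.

**Implications.** Selection can be located without first resolving the confounding. This holds even when confounded pairs cannot be told from direct relations.

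### 3.2 Identifiability of the Complete Structure

Let $V(\mathcal G)$ be the Zariski closure of the set of scalar multiples of observed laws. For a set $A$ of variables, let $\delta(A)$ be the increase in $\dim V(\mathcal G)$ when an arbitrary extra factor $s_A(x_A)$ is allowed. Call $A$ *free* if $\delta(A)=0$. Call a district *absorbed* if its scope is free, and *visible* otherwise.

The *canonical form* of $\mathcal G$ consists of the free sets, the visible districts, and the parents and confounded pairs of the members of visible districts.

**Condition 2.** Every district $D$ with at least two members satisfies the following, where $w=|W_D|$.

1. No direct relation joins two members. Each member has a *private parent*, meaning a parent of no other member.
2. We have $d\ge2w^2$, and either $\delta(W_D)=0$ or $\delta(W_D)>3\binom w2d^{w-2}$.

For a set $J$ of districts, let $K(J)$ consist of $\emptyset$, all subsets of selection sets, and all subsets of scopes of districts in $J$. Define

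$$n_D=\sum_{B}(d-1)^{|B|}d^{|\mathrm{pa}(B)|},\qquad f(J)=\sum_{A\in K(J)}(d-1)^{|A|}+\sum_{D\notin J}n_D,$$

where $B$ runs over the nonempty subsets of $D$ that are connected by confounded pairs.

**Theorem 2.** *In the class of graphs that satisfy Condition 2, the following hold.*

1. *The absorbed districts form the largest minimizer $J^*$ of $f$. The free sets are the members of $K(J^*)$, and $\dim V(\mathcal G)=f(J^*)$.*
2. *The canonical form is identifiable, and so is $\psi_D$ for every visible district $D$.*
3. *A feature of the direct relations, selection sets and confounded pairs is identifiable if and only if the canonical form determines it.*

**Proof (Intuition and Sketch).** Appendix A.3 gives the full argument. Two generic explanations of one law share a tangent space, and hence its normal vectors. On the scope of a visible district, each normal vector is $\psi_D$ times a sum of functions that each omit a member of $D$. If many normal vectors have this form for two competing factors, the ratio of those factors must omit a variable. Private parents then force the ratio to equal one. We match the factors from the end of the sequence backward.

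**Discussion on Assumptions.** Selection sets may have any size, and confounders may overlap. In a chain, the predecessor of a confounded variable is a natural private parent. Example 2 shows what can go wrong without one.

The second part of Condition 2 excludes small positive values of $\delta$. We do not know whether this exclusion is needed. It holds automatically in two broad cases, proved in Appendix A.4.

**Proposition 1.** *Let $D$ have at least two members and satisfy Condition 2.1, and let $d\ge2w^2$. Then $\delta(W_D)>3\binom w2d^{w-2}$ in each of these cases:*

- *(a) All selection sets have two elements, and $d\ge2N^2$.*
- *(b) At most one $(w-1)$-element subset of $W_D$ lies in a selection set or in the scope of another district.*

**Implications.** By (a), for large alphabets no placement of pairwise selection can hide such a district. Its confounded pairs and parents are recovered. So is $\psi_D$, which is the law of $X_D$ in the unselected population when its parents are set by intervention.

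### 3.3 Unique Representations of Selection Structure

Different graphs can share a canonical form. The order of the sequence removes this ambiguity under the following condition.

**Condition 3.**

1. If $j$ has a parent, then $j-1\to j$. No $(j-1,j)$ is a selection pair.
2. If $(i,j)$ is a selection pair, then $i\not\to j+1$.
3. If $(i,j)$ is both a selection pair and a direct relation, then $\mathrm{pa}(j)=\{i,j-1\}$, $i\le j-3$, and $i\not\to j-1$.
4. Either $d\ge N$, or $d\ge4$ and no member $j$ of a selection set shares a parent with $j-1$.

**Theorem 3.** *Consider the graphs that satisfy Conditions 2 and 3 and in which every district with at least two members is visible. In this class, all selection pairs, direct relations and confounded pairs are identifiable.*

*For $d\ge32$ and any $N$, the class contains every graph that satisfies (Z1), (Z2) and the following:*

- *(α) No pair $(i,i+2)$ is both a selection pair and a direct relation.*
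- *(β) Every confounded pair $(a,b)$ has $a-1\to a$.*

*For graphs without confounders, $d\ge4$ suffices.*

The proof is in Appendix A.5. Examples 1 and 2 show that neither (α) nor (β) can simply be dropped. The running example belongs to the class when $d\ge98$, by Proposition 1(b) with $w=7$.

### 3.4 Identification Algorithm

Fix one of the three classes above. Given $n$ independent observations, proceed as follows.

1. Keep the graphs whose set of observed laws is within distance $n^{-1/3}$ of the empirical law.
2. Return a kept graph for which $\dim V(\mathcal G)$ is smallest.

**Proposition 2.** *For almost every $\theta$, with probability one, for all large $n$ the returned graph agrees with the true graph on the graphical features that the corresponding theorem identifies.*

The proof is in Appendix A.6. The search is exhaustive, and we do not claim that it is efficient. The canonical form of a given graph is easy to compute, however. Placing $D$ in $J$ saves $n_D$ and incurs a one-time charge for each new subset of $W_D$. This is a closure problem, solved by one minimum cut (Picard, 1976) in a network with $O(\sum_D2^{|W_D|})$ arcs.

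## 4 Examples

All graphs in this section satisfy (Z1) and (Z2).

**Example 1** (A counterexample to Theorem 1 of Zheng et al.). Let $\mathcal G$ have edges $1\to3\leftarrow2$ and the selection pair $(1,3)$. Selection conditions on a descendant of the collider, so $\mathcal G$ implies no CI relation. Every law faithful to $\mathcal G$ is therefore Markov and faithful to the complete graph on $1,2,3$ without selection. Genericity does not help: $\min f=d^3$, so the laws of $\mathcal G$ fill an open subset of the simplex.

**Example 2** (A confounded variable without a parent). Add to the chain $1\to\dots\to5$ either the confounded pair $(1,5)$ or the edge $1\to5$. The two graphs imply the same CI relations. Every law of the first is a law of the second, since $\mathrm{mb}(5)=\{1,4\}$. Letting $X_1$ be a slightly noisy copy of the confounder produces an open set of the laws of the second. The graphs are thus indistinguishable, even generically.

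**Example 3** (Faithfulness is not enough). Take the chain $1\to\dots\to8$ with the selection pair $(1,8)$. Form $\mathcal G_1$ by adding the confounded pair $(3,7)$. Form $\mathcal G_2$ by adding $2\to7$ and $3\to7$ instead.

In $\mathcal G_1$ we have $\mathrm{mb}(7)=\{2,3,6\}$, so every law of $\mathcal G_1$ is a law of $\mathcal G_2$. All variables are ancestors of the selection variable. In both graphs the CI relations are therefore those of the undirected 8-cycle with an added clique on $\{2,3,6,7\}$. Every law faithful to $\mathcal G_1$ is thus faithful to $\mathcal G_2$.

This contradicts Theorem 2 of Zheng et al., even under (α) and (β). Our Theorem 3 separates the two graphs for $d\ge32$.

## 5 Conclusion

The full distribution of a selected sequence carries more structural information than its CI relations. We used it to locate selection under arbitrary patterns of confounding and to characterize the identifiable structure under Condition 2. Several questions remain open: continuous variables, confounders with small alphabets, a complete invariant for all districts, and efficient learning from finite samples.

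## A Proofs

### A.1 Tangent Spaces

*Generic* means outside the zero set of a nonzero polynomial in $\theta$. We impose finitely many such conditions.

Let $F(A)$ be the space of real functions of $x_A$. Let $I_A\subseteq F(A)$ consist of those that sum to zero along each coordinate in $A$. Then $\dim I_A=(d-1)^{|A|}$, and $F(A)=\bigoplus_{A'\subseteq A}I_{A'}$ is an orthogonal sum. We also use the following notation.

- $\pi_A$ is the projection onto $I_A$.
- $H(\mathcal K)$ is the span of the constants and the spaces $F(A)$, $A\in\mathcal K$. We write $H_1$ and $H_2$ when $\mathcal K$ consists of all singletons or all pairs.
- $U_B$ consists of the functions in $F(B\cup\mathrm{pa}(B))$ that sum to zero along each coordinate in $B$.
- $x^{A\to c}$ is $x$ with the coordinates in $A$ set to $c$.

Let $T_D$ be the space of directional derivatives of $\log\psi_D$ at $\theta$. Put $T_q=\sum_DT_D$ and $T=T_q+H(\text{selection sets})$. If $h\in T_q$ is a derivative of $\log q$, the corresponding derivative of $\log q(x_j\mid x_{<j})$ is

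$$\mathbb E_q[h\mid x_{\le j}]-\mathbb E_q[h\mid x_{<j}]\ \in F(\mathrm{mb}(j)\cup\{j\}).\tag{1}$$

The first lemma is a form of Terracini's lemma for products (Bocci et al., 2016).

**Lemma 1.** *For generic $\theta$, the variety $V(\mathcal G)$ is smooth at $P$ with tangent space $P\cdot T$, and $\delta(A)=d^{|A|}-\dim(F(A)\cap T)$. If generic parameters of $\mathcal G$ and $\mathcal G'$ give the same $P$, then $V(\mathcal G)=V(\mathcal G')$ and $T=T'$.*

*Proof.* Apply generic smoothness to the polynomial map $(c,\theta)\mapsto cq\prod s_E$. An extra factor on $A$ replaces $T$ by $T+F(A)$, which gives the formula for $\delta$. If $V(\mathcal G)\not\subseteq V(\mathcal G')$, a generic law of $\mathcal G$ lies outside $V(\mathcal G')$. By symmetry the varieties coincide, and so do their tangent spaces at $P$. ∎

The next construction adapts the perturbations along trees used by Evans (2018).

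**Lemma 2.** *Let $B\subseteq D$ be nonempty and connected, and let $\eta\in U_B$. For every $\theta$ and all small $t$, the function $\psi_D+t\eta\psi_{D\setminus B}$ is a possible factor of $D$ once the confounders are given more states. Hence $\eta\psi_{D\setminus B}/\psi_D\in T_D$ for generic $\theta$.*

*Proof.* Write $\eta=\sum_r\prod_{a\in B}h_{r,a}$ with $h_{r,a}\in U_{\{a\}}$. To do so, expand $\eta$ in products of one-variable functions and assign each parent outside $B$ to one of its children in $B$.

Fix a spanning tree of $B$. For each tree edge and each $r$, let a confounder of that edge carry a new independent fair sign. Let $\sigma_{r,a}$ be the product of the $r$-th signs on the tree edges at $a$. For $a\in B$, replace $p_a$ by

$$p_a+\sum_r\varepsilon_a\sigma_{r,a}h_{r,a},\qquad\text{where }\prod_{a\in B}\varepsilon_a=t.$$

These are valid tables when the $\varepsilon_a$ are small. For $B'\subseteq B$, the mean of $\prod_{a\in B'}\sigma_{r,a}$ is one if $B'\in\{\emptyset,B\}$ and zero otherwise. Expanding the product gives the first claim.

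By our choice of the number of latent states, this segment lies in the closure of the original set of factors. At generic $\theta$, the tangent space of that closure is $\psi_DT_D$. ∎

### A.2 Proof of Theorem 1

Let generic parameters of two graphs $\mathcal G,\mathcal G'$ in the class give the same $P$. By Lemma 1, $T=T'$.

**Stage One: blankets.** Suppose $|\mathrm{mb}(j)|\ge2$ and $i\in\mathrm{mb}(j)\setminus\mathrm{mb}'(j)$. Define

$$\Delta g(x)=g(x)-g(x^{i\to0})-g(x^{j\to0})+g(x^{\{i,j\}\to0}),\qquad \Psi h=\Delta\,\mathbb E_{q'}[h\mid x_{\le j}].$$

By (1) for $\mathcal G'$, the map $\Psi$ vanishes on $T'_{q'}$. Since $T\subseteq T'_{q'}+H_2$, its rank on $T$ is at most $\binom N2d^2\le d^3/4$.

Consider the functions $\eta\in I_{\mathrm{mb}(j)\cup\{j\}}$ that vanish whenever one of their arguments is $0$. They form a subspace of $U_{D_j}$ of dimension at least $(d-2)^3>d^3/4$. By Lemma 2 there is a fixed positive function $r$ such that $\eta r\in T$ for all of them. Moreover,

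$$\Psi(\eta r)=\eta\,\mathbb E_{q'}[r\mid x_{\le j}],$$

which is injective in $\eta$. This contradicts the rank bound.

By symmetry, $\mathrm{mb}(j)=\mathrm{mb}'(j)$ whenever either has at least two elements. Otherwise both lie in $\{j-1\}$. It follows that the selection pairs of $\mathcal G'$ satisfy Condition 1 with the blankets of $\mathcal G$.

**Stage Two: selection pairs.** Suppose $e$ is a selection pair of $\mathcal G'$ but not of $\mathcal G$. Let $\mathcal S$ consist of $e$ and the selection pairs of $\mathcal G$, and put $Y=T_q\cap\bigoplus_{A\in\mathcal S}I_A$. We have

$$I_e\subseteq T\subseteq T_q+H_1+\bigoplus_{A\in\mathcal S\setminus\{e\}}I_A.$$

Since $\dim H_1\le Nd$, this gives $\dim Y\ge(d-1)^2-Nd$. We will show that $\dim Y\le\binom N2(d-1)$, which is a contradiction for $d\ge2N^2$.

Let $h\in Y$ depend only on $x_{\le j}$. Put $u_i=\pi_{\{i,j\}}h$ and $u=\sum_{i<j}u_i$. If $u=0$, then $h$ depends only on $x_{<j}$. It therefore suffices to confine $u$ to a space of dimension at most $(j-1)(d-1)$.

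Assume $u\ne0$ and write $B=\mathrm{mb}(j)$. By (1), $u_i\neq0$ implies $i\in B$. Condition 1 then gives $i\ne j-1\in B$, $B\notin\mathcal S$, and $B\not\subseteq\mathrm{mb}(j-1)\cup\{j-1\}$. By (1) at $j-1$, we get $\pi_B\mathbb E_q[h\mid x_{<j}]=0$. Also $h-u$ depends only on $x_{<j}$, and $\pi_B(h-u)=0$. Hence

$$\pi_B\,\mathbb E_q[u\mid x_{<j}]=0,\qquad u\in\bigoplus_{i\in B\setminus\{j-1\}}I_{\{i,j\}}.\tag{2}$$

The coefficients of this linear system are rational in $q$. Its generic nullity is therefore at most its nullity at any one positive law in the closure of the unselected model.

Choose a nowhere zero function $\alpha$ on $\{0,\dots,d-1\}$ with sum zero. Lemma 2, applied at uniform tables, gives a law $q\propto1+t\eta$ with $t\ne0$ and

$$\eta=\Big(\mathbf 1[x_{j-1}=x_j]-\tfrac1d\Big)\prod_{i\in B\setminus\{j-1\}}\alpha(x_i).$$

At this law, (2) says that for every value $y$ of $x_{j-1}$,

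$$\sum_i\pi_{\{i\}}\big(\alpha\,u_i(\cdot,y)\big)(x_i)\prod_{i'\ne i}\alpha(x_{i'})=0.$$

Apply in coordinate $i$ any linear functional that kills $\alpha$. This shows that $\pi_{\{i\}}(\alpha u_i(\cdot,y))$ is a multiple of $\alpha$. So $u_i(\cdot,y)$ lies in the span of $1$ and $1/\alpha$. It also sums to zero, so it lies on a fixed line. Since $u_i$ sums to zero in $y$, it has at most $d-1$ degrees of freedom. This proves the bound.

Exchanging $\mathcal G$ and $\mathcal G'$ completes the proof. ∎

### A.3 Proof of Theorem 2

The dimension count below is of a known kind (Drton & Richardson, 2008; Evans, 2018). We include its short proof.

**Lemma 3.** *If no direct relation joins two members of $D$, then $\dim T_D=n_D$ generically. If also $|D|\geq2$ and the members have private parents, then $n_D\le d^w-(2d-3)d^{w-2}$.*

*Proof.* Write $p_a=(1+h_a)/d$. Then $\psi_D=d^{-|D|}\sum_{B\subseteq D}m_B$, where $m_B=\mathbb E\prod_{a\in B}h_a\in U_B$. Each $m_B$ is the product of the corresponding terms for the connected components of $B$. So $\dim T_D\le\sum_{B\text{ connected}}\dim U_B=n_D$.

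The directions $\eta_B\psi_{D\setminus B}$ of Lemma 2 are independent. Indeed, in a vanishing sum, take a minimal $B$ with $\eta_B\neq0$ and sum out $x_{D\setminus B}$. Only $\eta_B$ survives, a contradiction. This gives equality.

Finally, $n_D$ is the total weight $\sum(d-1)^{|A|}$ of certain sets $A\subseteq W_D$ with $A\setminus D\subseteq\mathrm{pa}(A\cap D)$. All subsets of $W_D$ together weigh $d^w$. A set is not counted if it omits a member and contains that member's private parent. For two fixed members and their private parents, such sets weigh

$$2(d-1)d^{w-2}-(d-1)^2d^{w-4}\ge(2d-3)d^{w-2}.\qquad∎$$

Fix a set $W$ of size $w$. For nonempty $D\subseteq W$, let $L_D=\sum_{a\in D}F(W\setminus\{a\})$. When $W=W_D$, this is the orthogonal complement of $U_D$ in $F(W)$.

Call a family of subspaces $\Lambda(\theta)\subseteq F(W)$ *natural* if it is defined by linear algebra from matrices rational in $\theta$, and it commutes with relabeling the values of each variable. Whether a given functional vanishes on $\Lambda(\theta)$ is decided by comparing two ranks. The answer is therefore the same for all generic $\theta$, and the same for all relabelings of the functional.

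**Lemma 4.** *Let $\Lambda\subseteq L_D$ be natural, with generic dimension greater than $3\binom w2d^{w-2}$. For generic $\theta$, every nowhere zero $\rho\in F(W)$ with $\rho\Lambda\subseteq L_{D'}$ is independent of $x_a$ for some $a\in D\cap D'$.*

*Proof.* The space $\mathcal R=\{\rho:\rho\Lambda\subseteq L_{D'}\}$ is natural. For fixed $a$, the pairs $x,y$ that differ exactly in coordinate $a$ form one orbit under relabeling. So either all the functionals $\rho(x)-\rho(y)$ for these pairs vanish on $\mathcal R$, or none does.

Suppose the lemma fails. By avoiding finitely many hyperplanes, we find a nowhere zero $\rho\in\mathcal R$ such that $\rho(x)\ne\rho(y)$ whenever $x,y$ differ in exactly one coordinate and that coordinate lies in $D\cap D'$.

Let $Z$ be the set of points that have one coordinate equal to $0$ and another in $\{0,1\}$. Since $|Z|\le3\binom w2d^{w-2}$, some nonzero $\lambda\in\Lambda$ vanishes on $Z$. Membership in $L_D$ and $L_{D'}$ gives, for all $x$,

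$$\sum_{A\subseteq D}(-1)^{|A|}\lambda(x^{A\to0})=0,\qquad\sum_{A\subseteq D'}(-1)^{|A|}(\rho\lambda)(x^{A\to0})=0.\tag{3}$$

Let $x_a=0$ for some $a\in D$.

- If $a\notin D'$, the second identity reduces to $\rho(x)\lambda(x)=0$.
- If $a\in D'$, apply both identities at $y=x^{a\to1}$. They reduce to $\lambda(y)=\lambda(x)$ and $\rho(y)\lambda(y)=\rho(x)\lambda(x)$.

In both cases $\lambda(x)=0$. The first identity in (3) now gives $\lambda=0$ everywhere, a contradiction. ∎

The next lemma derives uniqueness from normal vectors, an idea familiar from secant varieties (Chiantini & Ciliberto, 2002).

**Lemma 5.** *Let $\mathcal G,\mathcal G'$ satisfy Condition 2, and let generic parameters give the same $P$. If visible districts $D$ of $\mathcal G$ and $D'$ of $\mathcal G'$ have the same scope $W$, then $D=D'$ and $\psi_D=\psi'_{D'}$.*

*Proof.* Write $\psi,\psi'$ for the two factors, and put $g=\psi'/\psi$. Define

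$$\Lambda=\{\lambda\in F(W):\psi\lambda\perp F(W)\cap T\},$$

and define $\Lambda'$ likewise. These families are natural and have dimension $\delta(W)>0$. Lemma 2 with $B=D$ gives $U_D/\psi\subseteq T$, so $\Lambda\subseteq L_D$. Similarly $\Lambda'\subseteq L_{D'}$. Since $T=T'$, we have $g^{-1}\Lambda=\Lambda'$.

*Case I: both districts are single variables.* Both equal $\{b\}$, where $b=\max W$. By naturality, no point evaluation vanishes on $\Lambda$, so $\Lambda$ has a nowhere zero element. Hence $g$ is a ratio of two functions independent of $x_b$. Summing $\psi'=g\psi$ over $x_b$ gives $g=1$.

In the remaining cases we may assume $|D|\ge2$. By Lemma 4, $g$ is independent of $x_i$ for some $i\in D\cap D'$.

*Case II: $D'=\{i\}$.* Then $\psi'=\psi/\sum_{x_i}\psi$. Such functions lie in a variety of dimension at most $n_D$. By Lemma 3 and $d>3$, we have $n_D<(d-1)d^{w-1}=n_{D'}$. A generic $\psi'$ avoids this variety, so the case does not occur.

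*Case III: $|D'|\ge2$.* Take any $j\in D'\setminus\{i\}$. Let $u,v$ be private parents of $i,j$ in $\mathcal G'$. Consider the linear map

$$M_\theta:F(W\setminus\{i,u\})\oplus F(W\setminus\{j,v\})\to F(W\setminus\{j\}),\qquad M_\theta(h,r)=\sum_{x_j}\frac{\psi\,h}{\sum_{x_i}\psi}-r.$$

Its kernel contains $z=(\sum_{x_i}\psi',\sum_{x_j}\psi')$. Let $\Lambda''$ be the orthogonal complement of its image in $F(W\setminus\{j\})=L_{\{j\}}$. This family is natural, and

$$\dim\Lambda''\ge(d-2)d^{w-2}>3\tbinom w2d^{w-2}.$$

Take $\eta\in U_D$. By Lemma 2, we can move $\theta$ in a direction with $\dot\psi=\eta$. The derivative of $\sum_{x_i}\psi$ is then zero, so $\dot Mz=\sum_{x_j}\eta g$. The rank of $M_\theta$ is locally constant, so $z$ extends to a differentiable family of kernel vectors. Hence $\dot Mz=-M\dot z$ lies in the image of $M_\theta$.

It follows that $\sum_x\lambda\eta g=0$ for all $\lambda\in\Lambda''$ and $\eta\in U_D$. That is, $g\Lambda''\subseteq L_D$. By Lemma 4, $j\in D$ and $g$ is independent of $x_j$.

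So $D'\subseteq D$, and $g$ is independent of $x_{D'}$. By symmetry $D=D'$. Summing $\psi'=g\psi$ over $x_D$ gives $g=1$. ∎

We now prove the theorem. Let $K$ be the family of free sets, so that $A\in K$ exactly when $F(A)\subseteq T$. Let $J^*$ be the set of absorbed districts.

**Stage One: the free sets.** Add a selection factor on every nonempty $A\in K$. This changes neither $T$ nor $\delta$. Singletons cause no difficulty, since the lemmas do not use the size of selection sets.

Suppose $h+\sum_{D\notin J^*}\xi_D=0$, with $h\in H(K)$ and $\xi_D\in T_D$. This relation comes from a parameter direction of the enlarged model in which $P$ has derivative zero. By the constant rank theorem, the direction is tangent to a curve of generic parameters along which $P$ is constant. By Lemma 5, every visible factor is constant along that curve. So each $\xi_D$ is zero, and

$$T=H(K)\oplus\bigoplus_{D\notin J^*}T_D.\tag{4}$$

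For every $J$ we also have

$$T\subseteq H(K(J))+\sum_{D\notin J}T_D.\tag{5}$$

Since $K(J^*)\subseteq K$, comparing (4) with (5) gives $K=K(J^*)$ and $\dim T=f(J^*)$. By (5), $f(J)\ge\dim T$ for every $J$. If equality holds, then (5) is an equality, so every district in $J$ is absorbed. This proves part 1.

**Stage Two: the visible districts.** Let generic parameters of $\mathcal G,\mathcal G'$ give the same $P$. Then $K=K'$ by Lemma 1, and

$$\sum_{D\text{ visible}}\log\psi_D-\sum_{D'\text{ visible}}\log\psi'_{D'}\in H(K).\tag{6}$$

Generically $\pi_{W_D}\log\psi_D\ne0$. To see this, take a nonzero integer-valued $\eta\in I_{W_D}$. In the direction $\dot\psi_D=\eta$, the quantity $\sum\eta\log\psi_D$ has derivative $\sum\eta^2/\psi_D>0$. Its vanishing is therefore a nontrivial polynomial condition.

Cancel from (6) all pairs of terms that have the same district, scope and factor. Suppose terms remain. Choose one whose scope $W$ has the largest maximum $b$, say from $\mathcal G$. In each graph at most one scope has maximum $b$, because $\max W_D\in D$.

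Apply $\pi_W$ to (6). Since $W\notin K$, the set $W$ must lie in a remaining scope $W'$ of $\mathcal G'$, whose maximum is then $b$. Applying $\pi_{W'}$ gives $W'\subseteq W$ in the same way. By Lemma 5, these two terms should have been cancelled. So the visible districts and their factors agree.

Summing out variables from $\psi_D$ gives $\psi_{\{a\}}$ and $\psi_{\{a,b\}}$ for $a,b\in D$. Generically, $\psi_{\{a\}}$ depends on exactly $a$ and its parents. Likewise $\psi_{\{a,b\}}\ne\psi_{\{a\}}\psi_{\{b\}}$ exactly for confounded pairs. This proves part 2.

**Stage Three: nothing more is identifiable.** Form a graph $\mathcal G^c$ as follows.

- Keep the visible districts, with their parents and confounders.
- Make all other variables parentless and unconfounded.
- Take as selection sets the maximal free sets with at least two elements.

The direct relations, selection sets and confounded pairs of $\mathcal G^c$ depend only on the canonical form.

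Every law of $\mathcal G$ is a law of $\mathcal G^c$. Indeed, the old selection factors and the absorbed factors with $|W_D|\geq2$ can be merged into the new selection factors and rescaled. At the resulting parameter, the space $T^c$ equals the right side of (4). Also $\dim V(\mathcal G^c)\le f(J^*)$. Hence $V(\mathcal G^c)=V(\mathcal G)$, and $\mathcal G^c$ satisfies Condition 2.

Near a generic law of $\mathcal G$, both parametrizations are thus submersions onto the same manifold. Whatever null sets are removed, Fubini's theorem gives a law with a remaining preimage in each. So an identifiable feature takes the same value on $\mathcal G$ and $\mathcal G^c$. Together with part 2, this proves part 3. ∎

### A.4 Proof of Proposition 1

Write $W=W_D$ and $b=\max W$.

(a) Let $h\in F(W)\cap T_q$. Write $h=\xi+h'$, with $\xi\in T_D$ and $h'\in\sum_{D'\ne D}T_{D'}$. Changing the other districts does not change $q(x_b\mid x_{<b})$. Since $h'\in F(W)$, (1) gives $h'=\mathbb E_q[h'\mid x_{<b}]$. So $h'\in F(W\setminus\{b\})$. As $T\subseteq T_q+H_2$,

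$$\dim(F(W)\cap T)\le n_D+d^{w-1}+\tbinom N2d^2.$$

Since $w\ge4$, Lemmas 1 and 3 give $\delta(W)\ge\big(d-3-\binom N2\big)d^{w-2}$. This exceeds $3\binom w2d^{w-2}$ when $d\ge2N^2$.

(b) Let $\mathcal O$ consist of the subsets of $W$ that lie in a selection set or in another scope. Then $F(W)\cap T\subseteq T_D+H(\mathcal O)$. By assumption, $\dim H(\mathcal O)\le d^{w-1}+\binom w2d^{w-2}$. Hence $\delta(W)\ge\big(d-3-\binom w2\big)d^{w-2}$, which suffices when $d\ge2w^2$. ∎

### A.5 Proof of Theorem 3

Here $J^*$ consists of unconfounded variables. Write $W_j=\mathrm{pa}(j)\cup\{j\}$. For a set $J$ of unconfounded variables, say that $J$ *owns* a nonempty set $A$ if $\max A\in J$ and $A\subseteq W_{\max A}$. Then

$$f(J)=\sum_Dn_D+\sum_{A\in K(J)\text{ not owned by }J}(d-1)^{|A|}.\tag{7}$$

Call $j\in J^*$

- *simple* if it has at most one parent;
- *double* if some $(i,j)$ is both a selection pair and a direct relation;
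- a *follower* if it has at least two parents and $J^*$ owns $\mathrm{pa}(j)$.

For a follower, $j-1\in J^*$ and $\mathrm{pa}(j)\subseteq W_{j-1}$. By Condition 3.3, the three kinds are disjoint.

**Stage One: every absorbed variable is of one of these kinds.** Otherwise let $j$ be the last exception. Let $R=\{j,\dots,e\}$ consist of $j$ and the unbroken run of followers after it. We show that removing $R$ from $J^*$ lowers $f$, which is impossible.

Take $k\in J^*$ with $k>e$. Going back through followers, we reach a simple or double $k_0>e$ such that $W_k\subseteq\mathrm{pa}(k_0)\cup\{k_0,\dots,k\}$. So a subset of $W_k\cap\{1,\dots,e\}$ with at least two elements must equal $\mathrm{pa}(e+1)$, with $e+1$ double. That set has maximum $e$ and is not contained in $W_e$.

The set $\mathrm{pa}(j)$ is not owned, and it leaves $K$ when $R$ is removed:

- It lies in no selection set, by Condition 3.2.
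- It lies in no earlier absorbed scope, since $j$ is not a follower.
- It lies in no absorbed scope after $e$, by the previous paragraph.

This lowers (7) by at least $(d-1)^2$.

New terms in (7) come from sets $A\in K(J^*\setminus R)$ with $r=\max A\in R$ and $A\subseteq W_r$. Suppose $|A|\ge2$. Then $A$ lies in no absorbed scope after $e$. It also lies in no selection set, because $r$ is not double. So all new terms come from singletons, and each adds $d-1$.

There are at most $|R|\le N-2$ new terms, which suffices if $d\ge N$. Under the other alternative in Condition 3.4, followers lie in no selection set. A parent of $k_0$ is either $k_0-1$ or a member of a selection set. So only $\{j\}$ and $\{e\}$ can occur, and $2(d-1)<(d-1)^2$ for $d\ge4$.

**Stage Two: reading off the graph.** By Stage One and induction along followers, every free set with at least two elements is of one of three forms:

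1. a subset of a selection set;
2. a set owned by $J^*$;
3. $\mathrm{pa}(k)$ for a double $k$.

By Conditions 3.1 and 3.3, only the second form can contain two consecutive variables. So for absorbed $j$ and $i<j$, we have $i\to j$ exactly when $\{i,j-1,j\}$ is free. All other direct relations, and all confounded pairs, are part of the canonical form. The doubles are now known as well: they are the absorbed variables that are neither simple nor followers.

It remains to classify a pair $i<j$.

- If it is owned, it is a selection pair exactly when $j$ is double and $i\ne j-1$.
- If it is the parent set of a double, it is not a selection pair, by Condition 3.2.
- Otherwise, it is a selection pair exactly when it is free.

Theorem 2 now gives the first claim.

**Stage Three: the class of Zheng et al.** Assume (Z1), (Z2), (α) and (β). Let $(a,b)$ be a confounded pair. Since $(a-1,a)$ is dependent and $(a-1,b-1)$ is not, we have $b\ge a+2$. So a dependent pair of consecutive variables can only be a direct relation. Condition 3 now follows from (Z1), (α) and $d\ge4$.

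By (Z2), $\{a,b\}$ is a district with $\mathrm{pa}(a)=\{a-1\}$ and $\mathrm{pa}(b)=\{b-1\}$. So Condition 2.1 holds, with $W=\{a-1,a,b-1,b\}$ and $2w^2=32$.

We check the hypothesis of Proposition 1(b). A selection set contains no consecutive variables, so it meets $W$ in at most two elements. Another scope that contains $a$ belongs to the district of $a+1$, the only possible observed child of $a$. There are three cases.

- If $a+1$ is unconfounded, its scope omits $b$. It also omits $a-1$, by (Z2).
- If $(a+1,b')$ is a confounded pair, its scope omits $a-1$. It also omits $b$, since otherwise $(a,b'-1)=(a,b)$ would be dependent, contrary to (Z2) for that pair.
- If $(a',a+1)$ is a confounded pair, its scope omits $b$. It cannot contain both $a-1$ and $b-1$, since then $(a-1,b-1)=(a',a+1)$ would be dependent.

So $W\setminus\{a\}$ is the only three-element subset of $W$ that can lie in a selection set or another scope. By Proposition 1(b), Condition 2 holds and the district is visible. ∎

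### A.6 Proof of Proposition 2

With probability one, the empirical law is within $o(n^{-1/3})$ of $P$. There are finitely many graphs. So for large $n$, a graph $\mathcal G'$ is kept exactly when $P$ lies in the Euclidean closure of its set of laws. In particular, the true graph $\mathcal G$ is kept.

For generic $\theta$, every kept graph satisfies $V(\mathcal G)\subseteq V(\mathcal G')$. By irreducibility, a kept graph of least dimension has $V(\mathcal G')=V(\mathcal G)$.

The laws that arise from generic parameters of $\mathcal G'$ form a semialgebraic set, and this set is dense in the laws of $\mathcal G'$. The points of its closure that lie outside it form a set of smaller dimension, which a generic $P$ avoids. So $P$ arises from generic parameters of both graphs, and the proofs above apply. ∎
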